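\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{On preconditioned Riemannian gradient methods for the Gross--Pitaevskii energy functional: a short proof of the optimal local convergence rate}
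\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Tang proved that preconditioned Riemannian gradient methods (P-RG) for the rotating Gross--Pitaevskii energy converge linearly near a Morse--Bott orbit of ground states. For a regularized Hessian preconditioner they obtained the rate $\frac{L-\mu}{L+\mu}+\varepsilon$, where $\mu$ and $L$ bound the nonzero spectrum of the preconditioned Hessian. We give a short, self-contained proof of both results. The iterate is compared with a point of the orbit that moves by an explicit linear rule. The rule shifts the zero eigenvalues to $\mu$, so the difference of the two points contracts at every step, as it would at a nondegenerate minimizer. The proof needs no Polyak--\L{}ojasiewicz inequality, no energy dissipation estimate and no change of coordinates. It covers every invariant, coercive and continuous preconditioner, with constants independent of the step size.
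\end{abstract}

\noindent\textbf{Keywords:} Gross--Pitaevskii energy functional, Riemannian gradient method, preconditioner, Morse--Bott functional, local convergence.

\section{Introduction}

A Bose--Einstein condensate in a trap rotating with frequency $\Omega\ge0$ is modeled by the Gross--Pitaevskii energy \cite{BaoCai}. On a domain $\cD\subset\R^d$, $d=2,3$, it reads
\begin{equation}\label{energy}
E(\phi):=\frac12\int_{\cD}\Big(\frac12|\nabla\phi|^2+V|\phi|^2-\Omega\overline{\phi}\cL_z\phi+F(|\phi|^2)\Big)\dd\bm{x},
\qquad F(s):=\int_0^s f(u)\dd u .
\end{equation}
Here $V$ is the trap, $\cL_z=-i(x\partial_y-y\partial_x)$, and $f$ describes the interaction. A ground state $\phi_g$ is a minimizer of $E$ on the sphere
\[
\cM:=\{\phi\in H_0^1(\cD,\mathbb{C}) : \|\phi\|_{L^2}=1\}.
\]

Ground states are commonly computed by normalized gradient flows and by their Sobolev or preconditioned variants \cite{ALT,BaoDu,DK,HP}. Convergence results for $\Omega=0$ can be found in \cite{CLLZ,Henning,HP}. With rotation, the local analysis must deal with two symmetries: multiplication by a constant phase and, for an axially symmetric problem, rotation about the $z$-axis. They produce a whole orbit $\cS$ of ground states, along which the linearized iteration has the eigenvalue $1$.

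Henning and Yadav \cite{HY} treated the phase symmetry for an energy-adaptive metric by applying Ostrowski's theorem to an auxiliary iteration. Feng and Tang \cite[Theorems 4.2 and 4.3]{FT} treated both symmetries under a Morse--Bott condition. They obtained the rate $\sqrt{1-(\mu-\varepsilon)/(L+\varepsilon)}$ for general preconditioners and the rate $(L-\mu)/(L+\mu)+\varepsilon$ for a regularized Hessian. The latter is called optimal because it matches the best fixed-step rate for strongly convex quadratics.

Their proof has two stages. The first constructs a point of $\cS$ satisfying orthogonality conditions, proves a sharp Polyak--\L{}ojasiewicz inequality and a sharp dissipation estimate, and deduces convergence. The second linearizes at the limit, shows that the error along the orbit is negligible, and applies compact spectral theory and a discrete Gronwall lemma.

Feng, Henning and Tang \cite[Theorem 3.2]{FHT} later established the optimal rate, in $Q$-linear form, for general preconditioners and general Morse--Bott manifolds. Their preparatory results include the energy and Lipschitz estimates of \cite{FT} and a continuous field of projections along the manifold. In finite dimensions, where the Morse--Bott and Polyak--\L{}ojasiewicz conditions are equivalent for $C^2$ functions \cite{RB}, Feng and Yuan \cite{FY} use a two-stage argument for Nesterov's method. Kassing and Kruse \cite{KK} obtain the optimal rate for (stochastic) gradient descent by flattening the set of minima and proving a descent lemma in the new coordinates.

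\medskip
\noindent\textbf{Contribution.} The rates in this paper are known, and what we offer is a simpler proof. Next to the iterates $\phi^n$ we run a sequence of points on $\cS$. With step size $\tau$, the point advances by $\tau\mu$ times the component of the difference $e_n$ that is tangent to the orbit. A first-order expansion gives
\begin{equation}\label{idea}
e_{n+1}=(\Id-\tau B)e_n+\tau\,o(\|e_n\|),\qquad \mu\,\Id\le B\le L\,\Id,
\end{equation}
with one fixed self-adjoint operator $B$ and one fixed norm. Convergence and the optimal rate follow together from \eqref{idea}. Two short lemmas replace the six technical lemmas of \cite{FT}, and the Lipschitz estimates of its Appendices C and D are not needed.

Measuring the error from a moving point of an orbit is the idea of modulation theory \cite{Weinstein}. Moving that point by a relaxation law, rather than fixing it by orthogonality, is used for travelling waves in continuous time by Stannat \cite{Stannat}. Shifting eigenvalues by adding a multiple of a projection is Hotelling's classical deflation. Our step is to use a discrete relaxation law with the gain $\tau\mu$, which loses nothing in the rate. From \cite{FT} we take the setting, the basic facts on the Hessian, and the observation in its Lemma 4.4 that the gradient can be linearized without differentiating the preconditioner. All of these facts are proved again here.

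Section \ref{sec2} fixes the setting and Section \ref{sec3} describes the method. Section \ref{sec4} contains the results and their proofs, and Section \ref{sec5} concludes. The elementary propositions are proved in Appendices \ref{appA}--\ref{appC}. Global convergence \cite[Theorem 4.1]{FT} plays no role in the local theory; its standard proof is recorded in Appendix \ref{appD}.

\section{Preliminaries}\label{sec2}

\subsection{Problem settings and notations}

We regard $X:=H_0^1(\cD,\mathbb{C})$ as a real Hilbert space, with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. Derivatives and spans are taken over $\R$. We write
\[
(u,v)_{L^2}:=\operatorname{Re}\int_{\cD}u\overline v\dd\bm{x},\qquad \cI u:=(u,\cdot)_{L^2},\qquad
T_\phi\cM:=\{v\in X:(\phi,v)_{L^2}=0\}.
\]
Let $A_\beta$ be the rotation by the angle $\beta$ in the $(x,y)$-plane, and fix a ground state $\phi_g$. The assumptions on the model are those of \cite{FT}.
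\begin{itemize}
\item[\bf(A1)] $\cD$ is a bounded Lipschitz domain with $A_\beta\cD=\cD$ for all $\beta$.
\item[\bf(A2)] $V\in L^\infty(\cD,\R)$ and $V\circ A_\beta=V$ for all $\beta$.
\item[\bf(A3)] $f:[0,\infty)\to[0,\infty)$ is continuous, differentiable on $(0,\infty)$, and $f(0)=0$. The function $b(s):=f'(s^2)s^2$ tends to $0$ as $s\to0^+$, and $|b(s_1)-b(s_2)|\le C(s_1+s_2)^\theta|s_1-s_2|$ for some $\theta\in[0,3)$.
\item[\bf(A4)] $V\ge\frac{1+K_0}{2}\Omega^2(x^2+y^2)$ almost everywhere, for some $K_0>0$.
\item[\bf(A5)] $\cL_z\phi_g\in X$.
\end{itemize}
For $t=(\alpha,\beta)\in\R^2$ put $U_t\phi:=e^{i\alpha}\phi\circ A_\beta$. These maps form a strongly continuous group of isometries of $X$ and of $L^2$, and they preserve $E$. Set
\[
\gamma(t):=U_t\phi_g,\qquad \cS:=\gamma(\R^2),\qquad
\cB_\sigma(\cS):=\{\phi\in\cM:\dist(\phi,\cS)<\sigma\},
\]
where the distance is taken in $H^1$. The orbit $\cS$ is compact because $\gamma$ is continuous and periodic.

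\subsection{Properties of the problem}

Split the energy as $E(\phi)=\frac12\langle\cH_0\phi,\phi\rangle+G(\phi)$, where $\cH_0:=-\frac12\Delta+V-\Omega\cL_z$ and $G(\phi):=\frac12\int_{\cD}F(|\phi|^2)\dd\bm{x}$. Let $p:=3+\theta$. Since $p<6$, the embedding $X\subset L^p$ is compact.

\begin{prop}\label{regularity}
The following statements hold.
\begin{itemize}
\item[$(i)$] The operator $\cH_0:X\to X^*$ is bounded, symmetric and coercive. The functional $G$ is $C^2$ on $L^p$, with derivatives bounded on bounded sets. In particular, $E\in C^2(X)$.
\item[$(ii)$] The map $\gamma:\R^2\to X$ is $C^1$ and Lipschitz, and $\gamma'(0)$ has range $K:=\operatorname{span}\{i\phi_g,i\cL_z\phi_g\}$.
\end{itemize}
\end{prop}
\noindent The proof is in Appendix \ref{appA}. Put $\lambda_g:=\langle E'(\phi_g),\phi_g\rangle$ and
\[
r(\phi):=E'(\phi)-\lambda_g\cI\phi,\qquad \cA:=r'(\phi_g)=E''(\phi_g)-\lambda_g\cI,\qquad T:=T_{\phi_g}\cM .
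\]
The necessary conditions for a constrained minimum give $r(\phi_g)=0$ and $\langle\cA v,v\rangle\ge0$ for $v\in T$. By invariance, $r(\gamma(t))=0$ and $\|\gamma(t)\|_{L^2}=1$ for all $t$. Differentiating these identities at $t=0$ gives
\begin{equation}\label{kernel}
\cA K=\{0\},\qquad K\subset T .
\end{equation}
The Morse--Bott condition says that there is no other degeneracy. By symmetry it is enough to impose it at $\phi_g$.

\begin{definition}
We call $E$ a \emph{Morse--Bott functional on $\cS$} if
\[
\{v\in T:\langle\cA v,u\rangle=0\text{ for all }u\in T\}=K .
\]
\end{definition}

\begin{prop}\label{coercive}
If $E$ is a Morse--Bott functional on $\cS$, then $\cA$ is $H^1$-coercive on
\[
N:=\{v\in T:(v,k)_{L^2}=0\text{ for all }k\in K\}.
\]
\end{prop}
\noindent The proof is in Appendix \ref{appB}.

\section{Preconditioned Riemannian gradient methods}\label{sec3}

\subsection{Riemannian structure of the problem}

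A preconditioner is a family of bounded symmetric operators $\cP_\phi:X\to X^*$, given for $\phi\in\cM$ near $\cS$. We assume the following.
\begin{itemize}
\item[\bf(P)] The operator $\cP_{\phi_g}$ is coercive, the map $\phi\mapsto\cP_\phi$ is continuous at $\phi_g$ in operator norm, and $\langle\cP_{U_t\phi}U_tv,U_tv\rangle=\langle\cP_\phi v,v\rangle$ for all $t$, $\phi$, $v$.
\end{itemize}
This follows from assumption (A6)$(i)$--$(iii)$ of \cite{FT}, and also from the variant allowed there in which $(iii)$ is replaced by local Lipschitz continuity in $H^1$. The compactness assumption (A6)$(iv)$ is not used.

By {\bf(P)}, $\cP_\phi$ is coercive for $\phi$ near $\cS$, with norm $\|v\|_{\cP_\phi}:=\langle\cP_\phi v,v\rangle^{1/2}$. For $\ell\in X^*$ let $Q_\phi\ell$ be the unique element of $T_\phi\cM$ such that
\begin{equation}\label{riesz}
\langle\cP_\phi Q_\phi\ell,v\rangle=\langle\ell,v\rangle\qquad\text{for all }v\in T_\phi\cM .
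\end{equation}
Explicitly,
\begin{equation}\label{Q}
Q_\phi\ell=\cP_\phi^{-1}\ell-\frac{(\phi,\cP_\phi^{-1}\ell)_{L^2}}{(\phi,\cP_\phi^{-1}\cI\phi)_{L^2}}\,\cP_\phi^{-1}\cI\phi .
\end{equation}
The Riemannian gradient is $g(\phi):=Q_\phi E'(\phi)$. Since $Q_\phi\cI\phi=0$, we also have
\begin{equation}\label{gradient}
g(\phi)=Q_\phi\, r(\phi).
\end{equation}

From now on $X$ carries the fixed inner product $(u,v):=\langle\cP_{\phi_g}u,v\rangle$, whose norm $\|\cdot\|$ is equivalent to the $H^1$-norm. We write $Q:=Q_{\phi_g}$, and $W$ for the orthogonal complement of $K$ in $T$ with respect to this inner product. The constants of \cite{FT} are
\begin{equation}\label{muL}
\mu:=\inf_{v\in N\setminus\{0\}}\frac{\langle\cA v,v\rangle}{\|v\|^2},\qquad
L:=\sup_{v\in T\setminus\{0\}}\frac{\langle\cA v,v\rangle}{\|v\|^2}.
\end{equation}

\subsection{Algorithms}

Given $\phi^0\in\cM$ and step sizes $\tau_n>0$, the P-RG is the iteration
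\begin{equation}\label{PRG}
\phi^{n+1}=\Phi_{\tau_n}(\phi^n),\qquad
\Phi_\tau(\phi):=\frac{\phi-\tau g(\phi)}{\|\phi-\tau g(\phi)\|_{L^2}}
=\frac{\phi-\tau g(\phi)}{\sqrt{1+\tau^2\|g(\phi)\|_{L^2}^2}} .
\end{equation}

\begin{prop}\label{basic}
Assume {\bf(P)}, and let $E$ be a Morse--Bott functional on $\cS$. Then:
\begin{itemize}
\item[$(i)$] $Q_\phi\to Q$ in operator norm as $\phi\to\phi_g$;
\item[$(ii)$] $\Phi_\tau(U_t\phi)=U_t\Phi_\tau(\phi)$;
\item[$(iii)$] $0<\mu\le L<\infty$, and $\mu\|w\|^2\le\langle\cA w,w\rangle\le L\|w\|^2$ for all $w\in W$.
\end{itemize}
\end{prop}
\noindent The proof is in Appendix \ref{appC}.

\begin{remark}\label{hessian}
The quasi-optimal preconditioner of \cite{FT} is
\begin{equation}\label{quasi}
\cP_\phi=E''(\phi)-\big(\langle E'(\phi),\phi\rangle-\sigma_0\big)\cI,\qquad\sigma_0>0 .
\end{equation}
It is invariant and continuous because $E$ is invariant and $C^2$. In \cite{FT}, $\sigma_0$ is chosen so that it is coercive, and then {\bf(P)} holds.

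In fact every $\sigma_0>0$ is covered. By Appendix \ref{appB}, $\cP_{\phi_g}=\cA+\sigma_0\cI$ is coercive on $T$. Add the form $c\,(\phi,\cdot)_{L^2}(\phi,\cdot)_{L^2}$ to $\cP_\phi$. For large $c$, Young's inequality shows that the sum at $\phi_g$ is coercive on $X=T\oplus\R\phi_g$, so the new family satisfies {\bf(P)}. The addition changes neither \eqref{riesz} nor \eqref{muL}.
\end{remark}

\section{Convergence analysis}\label{sec4}

Throughout this section we assume {\bf(A1)}--{\bf(A5)} and {\bf(P)}, and $E$ is a Morse--Bott functional on $\cS$. The step size is constant, $\tau_n=\tau$, and
\[
\rho_\tau:=\max\{|1-\tau\mu|,|1-\tau L|\}=\max\{1-\tau\mu,\ \tau L-1\}.
\]

\subsection{Main results}

\begin{thm}\label{main}
For every $\varepsilon\in(0,\mu)$ there are $\sigma,C_\varepsilon>0$ with the following property. For all $\phi^0\in\cB_\sigma(\cS)$ and all $\tau\in(0,2/(L+\varepsilon))$, the P-RG is well defined and converges to a point $\phi^\infty\in\cS$, and
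\begin{equation}\label{rate}
\|\phi^n-\phi^\infty\|_{H^1}\le C_\varepsilon\dist(\phi^0,\cS)\,(\rho_\tau+\tau\varepsilon)^n\qquad\text{for all }n\ge0 .
\end{equation}
\end{thm}

The limit necessarily depends on $\phi^0$, since every point of $\cS$ is a fixed point. The factor in \eqref{rate} satisfies
\begin{equation}\label{factor}
\rho_\tau+\tau\varepsilon=\max\{1-\tau(\mu-\varepsilon),\ \tau(L+\varepsilon)-1\}<1 .
\end{equation}
Theorem \ref{main} contains both local theorems of Feng and Tang, which we now state.

\begin{thm}[{\cite[Theorems 4.2 and 4.3]{FT}}]\label{FTthm}
For every $\varepsilon\in(0,\mu)$ there are $\sigma,C_\varepsilon>0$ such that, for all $\phi^0\in\cB_\sigma(\cS)$, $\tau\in(0,2/(L+\varepsilon))$ and $n\ge0$,
\begin{align}
\|\phi^n-\phi^\infty\|_{H^1}&\le C_\varepsilon\|\phi^0-\phi^\infty\|_{H^1}\Big(\sqrt{1-2C_\tau(\mu-\varepsilon)}\Big)^n,
\qquad C_\tau:=\tau-\tfrac{\tau^2}{2}(L+\varepsilon),\label{rate1}\\
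\|\phi^n-\phi^\infty\|_{H^1}&\le C_\varepsilon\|\phi^0-\phi^\infty\|_{H^1}\,(\rho_\tau+\varepsilon)^n .\label{rate2}
\end{align}
The choices $\tau=1/(L+\varepsilon)$ in \eqref{rate1} and, when $\varepsilon<\mu$ as here, $\tau=2/(L+\mu)$ in \eqref{rate2} give the rates
\[
\sqrt{1-\frac{\mu-\varepsilon}{L+\varepsilon}}\qquad\text{and}\qquad\frac{L-\mu}{L+\mu}+\varepsilon .
\]
\end{thm}

In \cite{FT}, estimate \eqref{rate2} is stated for the preconditioner \eqref{quasi} only. A few more lines also give, in the present setting, the $Q$-linear form found in \cite{FHT}.

\begin{corollary}\label{Qlinear}
If $\sigma$ in Theorem \ref{main} is small enough, then for all $n\ge0$
\[
\|\phi^{n+1}-\phi^\infty\|_{\cP_{\phi^\infty}}\le(\rho_\tau+\tau\varepsilon)\,\|\phi^n-\phi^\infty\|_{\cP_{\phi^\infty}} .
\]
\end{corollary}

The proofs use $\mu$ only through Proposition \ref{basic}$(iii)$. They therefore remain valid if $N$ is replaced by $W$ in \eqref{muL}, which gives the possibly larger constant used in \cite{FHT}.

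\subsection{Technical lemmas}

Let $\Pi$ and $J$ be the orthogonal projections of $X$ onto $K$ and $W$. On $T$, the preconditioned Hessian is $Q\cA$. The first lemma moves its zero eigenvalues to $\mu$.

\begin{lemma}\label{linear}
The operator $B:=Q\cA J+\mu(\Id-J)$ on $X$ satisfies
\[
B=Q\cA+\mu\Pi\quad\text{on }T,\qquad\qquad\|\Id-\tau B\|\le\rho_\tau\quad\text{for all }\tau>0 .
\]
\end{lemma}
\begin{proof}
On $T$ we have $\Id-J=\Pi$, and $\cA\Pi=0$ by \eqref{kernel}. This gives the first claim. For $u\in X$ and $k\in K$, \eqref{riesz} gives $(Q\cA u,k)=\langle\cA u,k\rangle=\langle\cA k,u\rangle=0$. Hence $Q\cA$ maps $X$ into $W$, and
\[
(Bu,v)=\langle\cA Ju,Jv\rangle+\mu\,(u-Ju,v-Jv)\qquad\text{for all }u,v\in X .
\]
So $B$ is self-adjoint, and $\mu\|u\|^2\le(Bu,u)\le L\|u\|^2$ by Proposition \ref{basic}$(iii)$. Therefore $\|\Id-\tau B\|=\sup_{\|u\|=1}|1-\tau(Bu,u)|\le\rho_\tau$.
\end{proof}

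The second lemma produces the term $\mu\Pi$ by moving a point along the orbit. Since $\gamma'(0)$ maps $\R^2$ onto $K$, we can fix a bounded linear map $\Lambda:X\to\R^2$ with
\[
\gamma'(0)\Lambda=\Pi .
\]
For $\phi\in\cM$ near $\phi_g$ and $t\in\R^2$, define
\begin{equation}\label{rule}
e:=\phi-\gamma(t),\qquad \phi^+:=\Phi_\tau(\phi),\qquad t^+:=t+\tau\mu\Lambda e,\qquad e^+:=\phi^+-\gamma(t^+).
\end{equation}
We write $o(\|e\|)$ for a term whose norm is at most $\omega(|t|+\|e\|)\,\|e\|$, where $\omega(s)\to0$ as $s\to0$ and $\omega$ does not depend on $\tau\in(0,2/L]$. Note that both $\phi$ and $\gamma(t)$ tend to $\phi_g$ as $|t|+\|e\|\to0$.

\begin{lemma}\label{step}
For $\tau\in(0,2/L]$ we have $e^+=(\Id-\tau B)e+\tau\,o(\|e\|)$.
\end{lemma}
\begin{proof}
The map $r$ is $C^1$ and vanishes at $\gamma(t)$. By \eqref{gradient} and Proposition \ref{basic}$(i)$,
\[
g(\phi)=Q_\phi\int_0^1r'(\gamma(t)+se)\,e\dd s=Q\cA e+o(\|e\|).
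\]
In particular, the denominator in \eqref{PRG} is $1+O(\tau^2\|e\|^2)$, and
\begin{equation}\label{movephi}
\phi^+-\phi=-\tau Q\cA e+\tau\,o(\|e\|).
\end{equation}
Since $\gamma$ is $C^1$,
\begin{equation}\label{movet}
\gamma(t^+)-\gamma(t)=\tau\mu\int_0^1\gamma'(t+s\tau\mu\Lambda e)\,\Lambda e\dd s=\tau\mu\Pi e+\tau\,o(\|e\|).
\end{equation}
Finally, $(e,\phi+\gamma(t))_{L^2}=\|\phi\|_{L^2}^2-\|\gamma(t)\|_{L^2}^2=0$ and $\phi+\gamma(t)\to2\phi_g$, so $(e,\phi_g)_{L^2}=o(\|e\|)$. Thus $e$ differs by $o(\|e\|)$ from $e-(e,\phi_g)_{L^2}\phi_g\in T$, and Lemma \ref{linear} gives
\begin{equation}\label{tangent}
(Q\cA+\mu\Pi)e=Be+o(\|e\|).
\end{equation}
Subtract \eqref{movet} from \eqref{movephi} and use \eqref{tangent}.
\end{proof}

\begin{remark}
We move the reference point rather than the iterate because $t\mapsto U_t\phi$ need not be differentiable in $H^1$ for general $\phi$, whereas it is for $\phi_g$. The gain in \eqref{rule} is proportional to $\tau$, so every remainder carries a factor $\tau$. This makes $\sigma$ and $C_\varepsilon$ independent of the step size.
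\end{remark}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{basic}$(ii)$ we may apply a symmetry to the whole sequence and assume that $\|\phi^0-\phi_g\|_{H^1}=\dist(\phi^0,\cS)$. Put
\[
q:=\rho_\tau+\tau\varepsilon/2,\qquad\kappa:=1+2\mu\|\Lambda\|/\varepsilon .
\]
By \eqref{factor}, $1-q\ge\tau\varepsilon/2$. By Lemmas \ref{linear} and \ref{step} there is $\delta>0$, independent of $\tau$, such that whenever $|t|+\|e\|\le\delta$, the step \eqref{rule} is defined and $\|e^+\|\le q\|e\|$. In that case also
\begin{equation}\label{drift}
|t^+-t|\le\tau\mu\|\Lambda\|\,\|e\|\le\kappa(1-q)\|e\|\le\kappa\big(\|e\|-\|e^+\|\big),
\end{equation}
so the step does not increase $|t|+\kappa\|e\|$.

Iterate \eqref{rule} from $(\phi^0,t_0)$ with $t_0=0$, and write $e_n=\phi^n-\gamma(t_n)$. Choose $\sigma$ so small that $\kappa\|e_0\|\le\delta$. By induction, for all $n$,
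\[
|t_n|+\kappa\|e_n\|\le\delta\qquad\text{and}\qquad\|e_n\|\le q^n\|e_0\| .
\]
Summing \eqref{drift} shows that $t_n$ converges to some $t_\infty$, with $|t_\infty-t_n|\le\kappa\|e_n\|$. Put $\phi^\infty:=\gamma(t_\infty)\in\cS$. Then
\[
\|\phi^n-\phi^\infty\|\le\|e_n\|+\operatorname{Lip}(\gamma)\,|t_n-t_\infty|\le\big(1+\kappa\operatorname{Lip}(\gamma)\big)\,q^n\,\|\phi^0-\phi_g\| ,
\]
and \eqref{rate} follows from the equivalence of the norms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{FTthm}]
We have $\dist(\phi^0,\cS)\le\|\phi^0-\phi^\infty\|_{H^1}$. By \eqref{factor}, $\rho_\tau+\tau\varepsilon=|1-\tau s|$ for $s=\mu-\varepsilon$ or $s=L+\varepsilon$. In both cases
\[
(1-\tau s)^2=1-\tau s(2-\tau s)\le1-\tau(\mu-\varepsilon)\big(2-\tau(L+\varepsilon)\big)=1-2C_\tau(\mu-\varepsilon),
\]
so \eqref{rate} implies \eqref{rate1}. For \eqref{rate2}, apply Theorem \ref{main} with $\varepsilon':=\varepsilon\min\{1,L/2\}$. Its range of step sizes contains $(0,2/(L+\varepsilon))$, and $\tau\varepsilon'\le\varepsilon$ there.
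\end{proof}

\begin{proof}[Proof of Corollary \ref{Qlinear}]
By symmetry we may assume $\phi^\infty=\phi_g$. Put $u_n:=\phi^n-\phi_g$. Theorem \ref{main}, used with $\varepsilon/2$, gives $\sup_n\|u_n\|=O(\sigma)$. For small $\sigma$ it can therefore be restarted at any $\phi^n$. Since $\tau/(1-q)\le2/\varepsilon$, this yields
\[
\sum_{k\ge n}\tau\|u_k\|\le C'_\varepsilon\|u_n\| .
\]
We now use \eqref{movephi} and \eqref{tangent} with $t=0$. Their remainders are uniform in $n$ and $\tau$ as $\sigma\to0$. Because $\Pi Q\cA=0$, we get $\Pi(u_{k+1}-u_k)=\tau\,o(\|u_k\|)$, and summation over $k\ge n$ gives $\Pi u_n=o(\|u_n\|)$. Hence $u_{n+1}=(\Id-\tau B)u_n+\tau\,o(\|u_n\|)$, and Lemma \ref{linear} finishes the proof.
\end{proof}

\section{Conclusion}\label{sec5}

Near a Morse--Bott orbit, the P-RG can be analyzed like gradient descent near a nondegenerate minimizer, once the error is measured from the moving point \eqref{rule}. A single contraction estimate keeps the iterates near the orbit, produces their limit and gives the optimal rate. It rests only on the continuity of $E''$, of $\gamma'$ and of the preconditioner, together with the bounds $\mu$ and $L$.

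\appendix

\section{Proof of Proposition \ref{regularity}}\label{appA}

$(i)$ Boundedness of $\cH_0$ is clear, and symmetry follows by integration by parts. Young's inequality gives
\[
\Omega|v|\,|\cL_zv|\le\frac{1+K_0}{2}\Omega^2(x^2+y^2)|v|^2+\frac{|\nabla v|^2}{2(1+K_0)} .
\]
By {\bf(A4)}, $\langle\cH_0v,v\rangle\ge\frac{K_0}{2(1+K_0)}\|\nabla v\|_{L^2}^2$, and coercivity follows from the Poincar\'e inequality.

By {\bf(A3)}, $b$ is continuous and $|b(s)|\le Cs^{p-2}$. Hence $f(s^2)=\int_0^s2b(u)u^{-1}\dd u\le Cs^{p-2}$. The function $h(z):=\frac12F(|z|^2)$ on $\mathbb{C}=\R^2$ has gradient $f(|z|^2)z$ and, for $z\ne0$, Hessian $f(|z|^2)\Id+2b(|z|)\,z\otimes z/|z|^2$. So $h\in C^2(\R^2)$, with $|D^jh(z)|\le C|z|^{p-j}$ for $j=0,1,2$.

Every convergent sequence in $L^p$ has a subsequence that converges almost everywhere and is dominated in $L^p$. By dominated convergence, $u\mapsto D^jh(u)$ is therefore continuous from $L^p$ to $L^{p/(p-j)}$ for $j=1,2$, and it is bounded on bounded sets. The fundamental theorem of calculus and H\"older's inequality now give the claims on $G(u)=\int_{\cD}h(u)\dd\bm{x}$.

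$(ii)$ The identity
\[
U_{(0,\beta)}u-u=\int_0^\beta U_{(0,s)}(i\cL_zu)\dd s
\]
holds for test functions by the chain rule. By density it holds in $L^2$ for all $u\in X$. For $u=\phi_g$ the integrand is continuous with values in $X$, by {\bf(A5)}. Thus, in $X$,
\[
\partial_\alpha\gamma(t)=U_t(i\phi_g),\qquad\partial_\beta\gamma(t)=U_t(i\cL_z\phi_g).
\]
Both derivatives are continuous and bounded in $t$. \qed

\section{Proof of Proposition \ref{coercive}}\label{appB}

Let $s\in\R$, and suppose that $a(v):=\langle(\cA+s\cI)v,v\rangle$ is positive on $Y\setminus\{0\}$, where $Y\subset X$ is a closed subspace. We claim that $a$ is coercive on $Y$. The form $m(v):=a(v)-\langle\cH_0v,v\rangle$ is continuous on $L^p$, hence sequentially weakly continuous on $X$. If the claim fails, there are $v_j\in Y$ with $\langle\cH_0v_j,v_j\rangle=1$ and $a(v_j)\to0$. A subsequence converges weakly to some $v\in Y$, and then $m(v)=-1$ and $\langle\cH_0v,v\rangle\le1$. So $v\ne0$ and $a(v)\le0$, a contradiction.

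Now let $v\in N$ satisfy $\langle\cA v,v\rangle=0$. Since $\cA$ is nonnegative on $T$, the Cauchy--Schwarz inequality gives $\langle\cA v,u\rangle=0$ for all $u\in T$. By the Morse--Bott condition, $v\in K\cap N=\{0\}$. The claim with $s=0$ and $Y=N$ proves the proposition. With $s=\sigma_0>0$ and $Y=T$ it gives the coercivity used in Remark \ref{hessian}. \qed

\section{Proof of Proposition \ref{basic}}\label{appC}

$(i)$ This follows from \eqref{Q}, because operator inversion is continuous and the denominator at $\phi_g$ equals $\|\cP_{\phi_g}^{-1}\cI\phi_g\|^2>0$.

$(ii)$ The isometry $U_t$ maps $T_\phi\cM$ onto $T_{U_t\phi}\cM$. It preserves $E$ and, by polarization in {\bf(P)}, the metric. Uniqueness in \eqref{riesz} gives $g(U_t\phi)=U_tg(\phi)$, and the claim follows from \eqref{PRG}.

$(iii)$ Proposition \ref{coercive} gives $\mu>0$, and $L<\infty$ because $\cA$ is bounded. The inclusions $N,W\subset T$ give $\mu\le L$ and the upper bound on $W$. Given $w\in W$, let $k$ be its $L^2$-orthogonal projection onto $K$. Then $w-k\in N$ and $(w,k)=0$. By \eqref{kernel},
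\[
\langle\cA w,w\rangle=\langle\cA(w-k),w-k\rangle\ge\mu\|w-k\|^2=\mu\big(\|w\|^2+\|k\|^2\big)\ge\mu\|w\|^2 ,
\]
which is the lower bound. \qed

\section{Global convergence}\label{appD}

This appendix is not used above. The following is \cite[Theorem 4.1]{FT}, with the condition $\sum_n\tau_n=\infty$ made explicit. Some such condition is needed, since steps with a small sum keep the iterates near $\phi^0$. Let $\lambda_\phi$ denote the quotient in \eqref{Q} for $\ell=E'(\phi)$.

\begin{thm}
Assume {\bf(A1)}--{\bf(A4)}. Let $\cP_\phi$ be symmetric, and bounded and coercive uniformly on $H^1$-bounded subsets of $\cM$. For each $\phi^0\in\cM$ there is $\tau_{\max}>0$ such that, for $\tau_n\in(0,\tau_{\max})$,
\[
E(\phi^{n+1})-E(\phi^n)\le-\Big(\tau_n-\frac{\tau_n^2}{2\tau_{\max}}\Big)\|g(\phi^n)\|_{\cP_{\phi^n}}^2 .
\]
If $\sum_n\tau_n=\infty$, then a subsequence of $(\phi^n,\lambda_{\phi^n})$ converges in $X\times\R$ to a pair $(\phi_*,\lambda_*)$ with $\phi_*\in\cM$ and $E'(\phi_*)=\lambda_*\cI\phi_*$.
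\end{thm}
\begin{proof}
Since $G\ge0$, the set $\Sigma:=\{\phi\in\cM:E(\phi)\le E(\phi^0)\}$ is bounded, and $g$ is bounded on $\Sigma$ by \eqref{riesz}. The points $\phi-\tau g(\phi)$ with $\phi\in\Sigma$ and $\tau\in[0,1]$ therefore form a bounded subset of $\{\|u\|_{L^2}\ge1\}$. On this subset, $u\mapsto E(u/\|u\|_{L^2})$ has a bounded second derivative. As $\langle E'(\phi),g(\phi)\rangle=\|g(\phi)\|^2_{\cP_\phi}$, Taylor's formula gives $M\ge1$ with
\[
E(\Phi_\tau(\phi))-E(\phi)\le-(\tau-M\tau^2/2)\|g(\phi)\|^2_{\cP_\phi}\qquad\text{for }\phi\in\Sigma,\ \tau\in[0,1].
\]
With $\tau_{\max}:=1/M$ the iterates stay in $\Sigma$, and the first claim follows.

Summation gives $\sum_n\tau_n\|g(\phi^n)\|_{H^1}^2<\infty$. If $\sum_n\tau_n=\infty$, then along a subsequence $g(\phi^n)\to0$ in $X$ and $\phi^n$ converges in $L^p$. By \eqref{Q},
\[
\cH_0\phi^n=\lambda_{\phi^n}\cI\phi^n-G'(\phi^n)+\cP_{\phi^n}g(\phi^n).
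\]
Testing with $\phi^n$ shows that $\lambda_{\phi^n}$ is bounded, so it converges along a further subsequence. The right-hand side then converges in $X^*$. Hence $\phi^n$ converges in $X$ along this subsequence, and the limit solves the stated equation.
\end{proof}

\end{document}
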